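# One Product, One Unit of Information: An Equivalence Between Optimal Estimation and Control Variates for Matrix Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral sums $\operatorname{tr}f(M)$ are usually estimated from matrix–vector products by combining Hutchinson's estimator, a Krylov method and control variates. We prove that, near a given limiting spectrum, the best control variate estimator asymptotically attains the minimax mean squared error over all adaptive algorithms, including the leading constant. For the classical spectra (semicircle, Marchenko–Pastur, arcsine, Kesten–McKay) we compute the Fisher information of an arbitrary sequence of products and find that each product contributes exactly one unit. This gives the exact optimal constant for the trace of the inverse, and its leading term for the log-determinant. For these spectra we also determine the optimal variance for every polynomial $f$, up to an absolute constant. A new autoregressive recurrence achieves it, while the best Krylov estimator can lose a factor logarithmic in the degree, and no more.

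## 1 INTRODUCTION

Log-determinants, traces of inverses and triangle counts are spectral sums $\operatorname{tr}f(M)$ of a symmetric matrix. The standard estimate averages $g^Tf(M)g$ over random probes $g$ (Hutchinson, 1989) and evaluates each term by a Krylov method (Ubaru et al., 2017). Statistics with known means then give a control variate estimator (CVE) with lower variance (Adams et al., 2018; Hallman and Troester, 2022).

Kang et al. (2026) show that the optimal CVE and the maximum likelihood estimator (MLE) have the same asymptotic variance in an exponential family with known mean parameters. They ask whether an MLE could improve on the CVE in trace estimation, and approach this through heuristics. Two problems stand in the way of a theorem.

**Problem One:** There is no fixed likelihood. An algorithm chooses each product after seeing the earlier ones, so a Cramér–Rao bound has to cover every adaptive experiment.

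**Problem Two:** Even among CVEs, it is not known which products to make. A Krylov method multiplies one probe repeatedly, but an algorithm may also mix old vectors with fresh probes.

### 1.1 REVIEW OF THE MATRIX–VECTOR MODEL

The matrix $M$ is real, symmetric and $n\times n$. An algorithm is told $n$ and the margins $\operatorname{tr}M^j$ for $1\le j\le s$, where $s\ge0$ is fixed. It makes $N$ queries $y\mapsto My$ in exact arithmetic and returns an estimate $\hat t$. It may be adaptive, randomized, nonlinear and biased.

Let $\mu$ be a probability measure with compact infinite support, and let $\mathcal I$ be the smallest interval containing that support. Let $f$ be real on $\mathcal I$ and analytic near it. For a weak neighborhood $\mathcal U$ of $\mu$, put
$$R_{n,N}(f,\mathcal U)=\inf_{\text{algorithms}}\ \sup_M\ \mathbb E\big(\hat t-\operatorname{tr}f(M)\big)^2 .$$
The supremum is over matrices with spectrum in $\mathcal I$ whose empirical eigenvalue distribution $\mu_M$ lies in $\mathcal U$.

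### 1.2 OUR CONTRIBUTIONS AND PAPER ORGANIZATION

**Contribution One:** We prove the equivalence for trace estimation.

**Informal Theorem 1.** *The minimax error is asymptotic to $V(f)\,n/N$, where $V(f)$ is the smallest product of cost and normalized variance among CVEs built on a fixed linear recurrence.*

Wimmer et al. (2014) find the optimal variance for $\operatorname{tr}M$ among linear, unbiased, non-adaptive estimators. Meyer et al. (2021) study the order of the query complexity for relative error. The closest lower bounds for general $f$ are those of Chewi et al. (2024) and Dereziński et al. (2026). They simulate $N$ adaptive queries by order $N^2$ Krylov queries, which bounds the degree an algorithm needs but does not determine its variance. We borrow their randomly rotated matrices with repeated eigenvalues and their comparison of Wishart with Gaussian matrices, and use a simulation that loses nothing.

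**Contribution Two:** For the classical spectra, Theorem 2 gives a formula for the Fisher information and a conservation law. Exact constants follow in Corollary 2. Hallman and Troester (2022) optimize within a family of multilevel Krylov estimators. Our bounds show when such estimators are optimal among all algorithms.

**Contribution Three:** For the same spectra, Theorem 3 determines $V(f)$ for every polynomial with no logarithmic loss, and Algorithm 1 attains it up to a constant. Corollary 3 shows that Krylov estimators do not.

Section 2 sets up the problem, Sections 3 and 4 state the results, and Sections 5 and 6 discuss them. Proofs are in the appendices.

## 2 BACKGROUND AND SETTING UP THE PROBLEM

Let $p_0,p_1,\dots$ be the orthonormal polynomials of $\mu$, and put $f_j=\int fp_j\,d\mu$. For a matrix polynomial $F=\sum_jF_jp_j$, put $\|F\|^2=\sum_j\|F_j\|_{\rm F}^2$.

### 2.1 DESIGNS AND CONTROL VARIATES

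Let $g_1,\dots,g_N$ be independent standard Gaussian vectors. A vector polynomial $v\in\mathbb R[x]^N$ stands for the vector $\sum_av_a(M)g_a$, so multiplication by $x$ costs one product. A *design of cost $N$* is a space
$$K=\operatorname{span}(\mathbb R^N,xv_1,\dots,xv_N),$$
where the $v_t$ are linearly independent and $v_t\in\operatorname{span}(\mathbb R^N,xv_1,\dots,xv_{t-1})$. It is a *Krylov design* if every $v_t$ is a power of $x$ times a coordinate vector.

Let $\mathcal F(K)$ be the span of the matrices $uv^T+vu^T$ with $u,v\in K$. For $F\in\mathcal F(K)$, the statistic $Q_F=\sum_{a,b}g_a^TF_{ab}(M)g_b$ is a combination of available inner products. Diagonalizing $M$ gives
$$\mathbb EQ_F=n\int\operatorname{tr}F\,d\mu_M,\qquad \operatorname{Var}Q_F=2n\int\|F(x)\|_{\rm F}^2\,d\mu_M. \tag{1}$$

Suppose $f-\operatorname{tr}F$ has degree at most $s$. Adding a known number to $Q_F$ then makes it unbiased for $\operatorname{tr}f(M)$, for every $M$. These are our CVEs, since any two of them differ by a centered statistic with known mean. For a polynomial $f$, define
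$$V(f)=\inf\big\{2N\|F\|^2:\ N\ge1,\ K\text{ of cost }N,\ F\in\mathcal F(K),\ \deg(f-\operatorname{tr}F)\le s\big\}.$$
Let $V^{\rm Kry}(f)$ be the same infimum over Krylov designs.

### 2.2 FISHER INFORMATION

A real sequence $h_1,h_2,\dots$ describes a perturbation of the moments $\operatorname{tr}p_j(M)$. We identify it with the power series $h(z)=\sum_{j\ge1}h_jz^{j-1}$. The information that $K$ carries about it is
$$J_K(h)=\sup_{0\ne F\in\mathcal F(K)}\frac{\big(\sum_{j\ge1}h_j\operatorname{tr}F_j\big)^2}{2\|F\|^2}.$$
This depends only on $h_1,\dots,h_{2N}$.

**Lemma 1.** *The map $\sqrt V$ is a seminorm on polynomials, and*
$$V(f)=\max\Big\{\Big(\sum_{j\ge1}f_jh_j\Big)^2:\ h_1=\dots=h_s=0,\ J_K(h)\le N\text{ for all designs}\Big\}. \tag{2}$$
*The same holds within any family of designs that is closed under direct sums and can estimate every polynomial. Moreover, set $f_j=0$ for $j\le s$ and $\phi_i^2=f_{2i-1}^2+f_{2i}^2$. Then*
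$$V^{\rm Kry}(f)=\inf_{k_1\ge k_2\ge\dots\ge0}\ 2\Big(\sum_ik_i\Big)\sum_i\frac{\phi_i^2}{k_i}. \tag{3}$$

In particular, $V(f)\le V^{\rm Kry}(f)\le(q+1)\int f^2d\mu$ when $f$ has degree $q$. The Chebyshev truncations $f^{(q)}$ of an analytic $f$ converge geometrically. Hence both seminorms extend to analytic functions as limits along $f^{(q)}$.

### 2.3 THE CLASSICAL SPECTRA

We call $\mu$ *classical* if, after an affine change of variable, its support is $[-2,2]$ and
$$xp_0=ap_1+bp_0,\qquad xp_1=p_2+ap_0,\qquad xp_j=p_{j+1}+p_{j-1}\quad(j\ge2).$$
These are free Meixner laws (Saitoh and Yoshida, 2001). They include the following.

| Law | $(a,b)$ |
|---|---|
| Semicircle | $(1,0)$ |
| Marchenko–Pastur with ratio $r^2<1$ | $(1,r)$ |
| Arcsine | $(\sqrt2,0)$ |
| Kesten–McKay of degree $d$ | $(\sqrt{d/(d-1)},0)$ |

Let $U_j$ be the orthonormal polynomials of the semicircle, with $U_{-1}=0$. The recurrence gives
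$$ap_j=U_j-bU_{j-1}+(1-a^2)U_{j-2}\qquad(j\ge1). \tag{4}$$

## 3 EQUIVALENCE OF OPTIMAL ESTIMATION AND CV

Put $\Lambda_N=\max_{\mathcal I}\sum_{j\le2N}p_j^2$.

**Theorem 1.** *Let $n,N\to\infty$ with $N^4\Lambda_N=o(n)$. If $f$ is not a polynomial, assume also that $\log n=o(N)$. Then*
$$\inf_{\mathcal U}\liminf\frac NnR_{n,N}(f,\mathcal U)=\inf_{\mathcal U}\limsup\frac NnR_{n,N}(f,\mathcal U)=V(f).$$

Here $\mu$ need not be classical. If it is, (4) gives $\Lambda_N=O(N^3)$, so the theorem covers $\log n\ll N\ll n^{1/7}$.

The proof shows that an algorithm facing a randomly rotated matrix builds a random design and observes only the statistics $Q_F$ of that design. These are nearly Gaussian. The maximizer in (2) is then a single perturbation that is hard for all designs at once.

**Corollary 1.** *For every $\mu$ we have $V(f)\ge2\sum_{j>s}f_j^2$, with equality when $f$ has degree at most two.*

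*Proof.* Use $(\operatorname{tr}F_j)^2\le N\|F_j\|_{\rm F}^2$ for the inequality and (3) for equality. ∎

For $f(x)=x$ and $s=0$, this variance is attained by the CVE of Adams et al. (2018) with control variate $g^Tg$. This answers the question of Kang et al. in the local minimax sense: no MLE improves on that estimator. The further gain they obtain from the diagonal of $M$ depends on the eigenvectors, and vanishes to leading order under a random rotation.

## 4 FINDING THE OPTIMAL VARIANCE

In this section $\mu$ is classical. We write $\mathbb D$ for the open unit disc and $\int_{\mathbb T}$ for the average over the unit circle. The operator $P_-$ keeps the strictly negative Fourier modes, and $\|X\|_2^2=\int_{\mathbb T}\|X\|_{\rm F}^2$.

**Theorem 2 (Conservation of information).** *For each design $K$ of cost $N$ there is a real matrix polynomial $\Theta$, unitary on the circle, with*
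$$J_K(h)=\tfrac12\|P_-(h\Theta^*)\|_2^2. \tag{5}$$
*Use (5) to define $J_K$ for complex $h$. Then:*

*(a) $J_K\big(\frac1{1-\zeta z}\big)=N$ for all $|\zeta|=1$, and $\sum_{j\ge1}J_K(z^{j-1})=N$.*

*(b) $J_K\big(\frac\alpha{1-z}+\frac\beta{1+z}\big)=N(\alpha^2+\beta^2)$ for real $\alpha,\beta$.*

*(c) $J_K(h)\le N\sum_j|h_j|^2/j$.*

By (a), the information matrix of every design has trace exactly $N$. A design can only redistribute information among the moments.

**Corollary 2 (Exact constants).** *Let $s=0$.*

*(a) $V(p_{2q})=2q$.*

*(b) If $f_{j+1}=\rho f_j$ for all $j\ge1$, with $|\rho|<1$, then $V(f)=V^{\rm Kry}(f)=2(f_1^2+f_2^2)/(1-\rho^2)^2$.*

*(c) If $|f_1|\ge|f_2|\ge\cdots$ and the signs are constant or alternating, then*
$$\sum_{j\ge1}|f_j|\le\sqrt{V(f)}\le\sqrt{V^{\rm Kry}(f)}\le|f_1|+\sum_{j\ge1}|f_j|.$$

*(d) For the Marchenko–Pastur law with mean one, ratio $\gamma<1$ and condition number $\kappa$,*
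$$V(1/x)=\frac{2\gamma(1+\gamma)}{(1-\gamma)^4},\qquad \sqrt{V(\log)}=\log\kappa+O(1).$$

General functions need designs that mix their probes.

> **Algorithm 1: Autoregressive Control Variates (`CV-AR`)**
>
> **Require:** $M$ scaled so that $\mathcal I=[-2,2]$; an even $N=2L$; a map $\psi$ into $\mathbb D$, analytic near the closed disc, with $\psi(0)=0$.
>
> 1. Form the $L\times L$ upper triangular Toeplitz matrix whose first row lists the Taylor coefficients of $\psi$. Write it as a real $N\times N$ matrix $T$, and put $D=(I-T^TT)^{1/2}$.
> 2. Draw a standard Gaussian $n\times N$ matrix $G$.
> 3. Solve $X=GD+MXT-XT^2$ column by column, multiplying each new column by $M$ once.
> 4. Build the CVE from the inner products among the columns of $G$ and $MX$.

Step 3 is possible because $T$ is strictly upper triangular. Let $V^{\rm AR}$ be the optimal variance over direct sums of these designs, that is, over independent runs.

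Call a real power series $h$ *admissible* if it is analytic on $\mathbb D$, has $h_1=\dots=h_s=0$, and satisfies
$$|h(w)|^2\le\int\frac{d\sigma(\zeta)}{|\zeta-w|^2}\qquad(w\in\mathbb D) \tag{6}$$
for some probability measure $\sigma$ on the circle. Define
$$\|f\|_*=\sup\Big\{\Big|\sum_{j\ge1}f_jh_j\Big|:\ h\text{ admissible}\Big\}.$$

**Theorem 3 (Optimal variance for every polynomial).** *There are absolute constants $c,C>0$ such that, for every classical $\mu$, every $s$ and every polynomial $f$,*
$$c\|f\|_*^2\le V(f)\le V^{\rm AR}(f)\le C\|f\|_*^2 .$$

The hard part is to show that (6) forces $J_K(h)\le CN$ for every design. This is a weighted matrix analogue of Pekarskii's (1984) inequality for rational functions.

**Corollary 3 (The price of Krylov methods).** *Let $s=0$. If $f$ has degree at most $q$, then $V^{\rm Kry}(f)\le2(1+\log q)V(f)$. For every large $q$, some nonconstant $f$ of degree at most $q$ has $V^{\rm Kry}(f)\ge c(\log q)V(f)$.*

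## 5 DISCUSSION

**Observation 1:** For a fixed design, the limiting experiment in Theorem 1 is a Gaussian shift family, where the MLE is the optimal CVE. That is an instance of the equivalence of Kang et al. (2026). Theorem 1 adds that the equivalence survives when the algorithm chooses the experiment.

**Observation 2:** For a classical spectrum and $s=0$, every design is exactly optimal for some function. Let $F$ be the projection of $(p_1+\dots+p_{2N})I$ onto $\mathcal F(K)$, and let $f=\operatorname{tr}F$. Theorem 2(a) gives $\|F\|^2=\sum_{j\ge1}f_j=2N$. By (2), $V(f)\ge4N^2=2N\|F\|^2$.

**Observation 3:** The definitions of $V$ and $V^{\rm AR}$ are monotone in $\mu$. So Theorem 3 extends to any spectrum whose density relative to a classical law is bounded above and below. The norm is that of the classical law, and the constants are multiplied by the two bounds.

## 6 CONCLUSION AND FUTURE WORK

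Adaptivity, nonlinearity and bias do not lower the leading term of the local minimax error in trace estimation. The choice of recurrence can lower it by an unbounded factor, even for the semicircle law.

**Limitations:** Theorem 1 requires $N$ to be much smaller than $n$. Theorem 3 has unspecified absolute constants, and the exact value of $V(f)$ is explicit only in special cases. We have not studied Algorithm 1 in floating point arithmetic.

**Future Work:** It remains open to extend Theorem 1 to all $N=o(n)$, and to find the analogue of Theorem 2 for spectra with gaps.

---

# Supplementary Materials

## A PROOF OF THE EQUIVALENCE

### A.1 PRELIMINARY LEMMAS

*Proof of Lemma 1.* Average $m_1$ independent copies of a CVE with data $(N_1,F^1)$, and add the average of $m_2$ copies of one with data $(N_2,F^2)$. This is a CVE on a direct sum of designs, with value
$$2(m_1N_1+m_2N_2)\big(\|F^1\|^2/m_1+\|F^2\|^2/m_2\big).$$
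Optimizing over $m_1/m_2$ gives the triangle inequality.

The inequality "$\ge$" in (2) follows from the definition of $J_K$. For the converse, Hahn–Banach gives a linear functional $\mathcal L$ with $\mathcal L(f)=\sqrt{V(f)}$ and $\mathcal L^2\le V$. It vanishes on polynomials of degree at most $s$, and
$$\mathcal L(\operatorname{tr}F)^2\le2N\|F\|^2\qquad(F\in\mathcal F(K)) \tag{7}$$
for every design. Take $h_j=\mathcal L(p_j)$.

In a Krylov design, let $k_i$ count the probes multiplied at least $i$ times, so that $N=\sum k_i$. Exactly $k_{\lceil j/2\rceil}$ diagonal entries of $F_j$ can be nonzero. Splitting $f_j$ equally among them is optimal, which gives (3). ∎

The next estimate is a quantitative form of a known comparison (Bubeck et al., 2016). A standard Gaussian symmetric matrix is defined using the Frobenius inner product.

**Lemma 2.** *Let $W$ be an $N\times N$ standard Wishart matrix with $d\ge8N$ degrees of freedom, and let $Z$ be standard Gaussian. Then $\mathrm{KL}(W\,\|\,dI+\sqrt{2d}\,Z)=O(N^3/d)$.*

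*Proof.* The gradient of the log-density of $W$ is $\xi=\frac12((d-N-1)W^{-1}-I)$. The Gaussian logarithmic Sobolev inequality bounds the divergence by $d\,\mathbb E\|\xi+(W-dI)/2d\|_{\rm F}^2$. By integration by parts, this equals $d\,\mathbb E\|\xi\|_{\rm F}^2-N(N+1)/4$. The inverse Wishart moments
$$\mathbb EW^{-1}=\frac I{d-N-1},\qquad \mathbb E\operatorname{tr}W^{-2}=\frac{N(d-1)}{(d-N)(d-N-1)(d-N-3)}$$
give $\mathbb E\|\xi\|_{\rm F}^2=\frac{N(N+1)}{4d}(1+O(N/d))$. ∎

### A.2 UPPER BOUND IN THEOREM 1

For a polynomial $f$, choose a CVE of cost $N_0$ whose value is less than $V(f)+\epsilon$. By (1), this bound persists for $\mu_M$ in a neighborhood of $\mu$. Average $\lfloor N/N_0\rfloor$ independent copies.

For analytic $f$, treat $f^{(2^{l_0})}$ in this way with $(1-2\epsilon)N$ products. For each $l\ge l_0$ with $2^l\le C_f\log n$, estimate the trace of $f^{(2^{l+1})}-f^{(2^l)}$ from $\lceil\epsilon N4^{-l}\rceil$ new probes, each multiplied $2^l$ times. The extra cost is at most $\epsilon N+O(\log n)$. The extra variance is at most
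$$\frac{2n}{\epsilon N}\sum_{l\ge l_0}4^l\,\|f^{(2^{l+1})}-f^{(2^l)}\|_\infty^2,$$
which is below $\epsilon n/N$ for large $l_0$. The bias is at most one if $C_f$ is large. ∎

### A.3 LOWER BOUND IN THEOREM 1

Assume $V(f)>0$, and fix $\mathcal U$ and $A>0$. Take $\mathcal L$ as in (7), now on the space of analytic functions. Put $h_j=\mathcal L(p_j)$ and $H=\sum_{j\le2N}h_jp_j$. Applying (7) to one probe multiplied $N$ times gives $\int H^2d\mu\le2N$. Hence $H^2\le2N\Lambda_N$ on $\mathcal I$.

**Step 1: The hard matrices.** Let $x_i$ and $\omega_i$ be the $2N+1$ nodes and weights of Gauss quadrature for $\mu$. Then $\omega_i\ge1/\Lambda_N$, and the matrix $(\sqrt{\omega_i}\,p_j(x_i))_{i,\,j\le 2N}$ is orthogonal.

Reserve $n_0=s\lceil C_0N\rceil$ eigenvalues, with $C_0$ large, and put $n'=n-n_0$. For $|\theta|\le A\sqrt{n/N}$, give $x_i$ an integer multiplicity $n_i$ within one of $\omega_i(n'+\theta H(x_i))$, such that $\sum n_i=n'$. Then
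$$n_i/(n'\omega_i)=1+O\big(\sqrt{\Lambda_N/n}\big). \tag{8}$$

Since $h_j=0$ for $j\le s$, the first $s$ power sums vary with $\theta$ only by a rounding error of size $O(N)$. Near $s$ distinct interior points of $\mathcal I$, the map to their first $s$ power sums is open, because its Jacobian is a nonzero multiple of a Vandermonde determinant. We can therefore place the reserved eigenvalues in $s$ equal groups so that the rounding error cancels exactly.

Call the resulting diagonal matrix $\Delta_\theta$. Its known margins do not depend on $\theta$, and its eigenvalue distribution eventually lies in $\mathcal U$. The quadrature integrates $f^{(2N)}H$ exactly, so
$$\operatorname{tr}f(\Delta_\theta)=c_n+\theta\big(\mathcal L(f)+o(1)\big)+O(N)=c_n+\theta\mathcal L(f)+o\big(\sqrt{n/N}\big), \tag{9}$$
where $c_n$ does not depend on $\theta$.

**Step 2: Simulation.** Let $M=O\Delta_\theta O^T$ with $O$ Haar distributed, and reveal $O$ only as needed. We may assume that the queries $y_t$ are linearly independent. Put $u_t=O^Ty_t$.

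Suppose that, before query $t$, $O$ has been revealed on $\mathcal E=\operatorname{span}\{g_i,\Delta_\theta u_i:i<t\}$. Given the past, $O$ is uniform among its extensions. So the part of $y_t$ orthogonal to $O\mathcal E$ has a preimage whose direction is uniform in $\mathcal E^\perp$. Generate this direction by projecting a fresh Gaussian vector $g_t$ onto $\mathcal E^\perp$. If that part of $y_t$ is zero, do the same for an arbitrary unit vector orthogonal to $O\mathcal E$.

Now adjoin $g_t$ to $\mathcal E$. The part of $\Delta_\theta u_t$ orthogonal to $\mathcal E$ has an image whose direction is uniform in $(O\mathcal E)^\perp$. Draw this direction independently.

Thus $u_t=\sum_av_{t,a}(\Delta_\theta)g_a$, where the $v_t$ form a random design $K$ of cost $N$. Their coefficients, and all the answers, are determined by independent randomness and the inner products among the vectors $g_i$ and $\Delta_\theta u_i$. Put $G=(g_1,\dots,g_N)$ and $Y_j=G^Tp_j(\Delta_\theta)G$ for $0\le j\le2N$. The algorithm is therefore a procedure that adaptively measures
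$$\langle F,Y\rangle=\sum_j\operatorname{tr}(F_jY_j),$$
with all its measurements $F$ in a single space $\mathcal F(K)$. Extend it to arbitrary $Y$ by stopping if the measured values are inconsistent with this construction.

**Step 3: Gaussian approximation.** We have $Y_j=\sum_ip_j(x_i)W_i+Y_j^0$. Here the $W_i$ are independent Wishart matrices with $n_i$ degrees of freedom, and $Y^0$ comes from the reserved eigenvalues.

Replace $W_i$ first by $n_iI+\sqrt{2n_i}\,Z_i$, and then by $\omega_i(n'+\theta H(x_i))I+\sqrt{2n'\omega_i}\,Z_i$. By Lemma 2 and (8), each replacement has total divergence $O(N^4\Lambda_N/n)=o(1)$. The independent term $Y^0$ has expected norm at most $n_0N\sqrt{\Lambda_N}=o(\sqrt n)$.

By Pinsker's inequality and the orthogonality in Step 1, $Y$ is within $o(1)$ in total variation, uniformly in $\theta$, of
$$\widetilde Y_j=(n'\mathbf 1_{j=0}+\theta h_j)I+\sqrt{2n'}\,Z_j,$$
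with independent standard Gaussian matrices $Z_j$.

**Step 4: Information.** Run the procedure on $\widetilde Y$, and orthonormalize its measurements in order as $F^1,F^2,\dots$. Given the past, $\langle F^i,\widetilde Y\rangle$ is Gaussian with variance $2n'$ and mean $\theta\mathcal L(\operatorname{tr}F^i)$ plus a known number. Applying (7) to $\sum_i\mathcal L(\operatorname{tr}F^i)F^i$ shows that $\sum_i\mathcal L(\operatorname{tr}F^i)^2\le2N$ on every sample path. So the Fisher information about $\theta$ is at most $N/n'$.

The van Trees inequality (Gill and Levit, 1995) says that the Bayes risk is at least the reciprocal of the mean information plus the information of the prior. With the squared cosine prior on our range of $\theta$, it gives
$$\mathbb E(\hat\theta-\theta)^2\ge\Big(\frac N{n'}+\frac{\pi^2N}{A^2n}\Big)^{-1}.$$

Take $\hat\theta=(\hat t-c_n)/\mathcal L(f)$, clipped to that range. Its loss is at most $4A^2n/N$, so the bound transfers from $\widetilde Y$ to $Y$ with error $o(n/N)$. By (9),
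$$\liminf\frac NnR_{n,N}(f,\mathcal U)\ge\frac{V(f)}{1+\pi^2/A^2}.$$
Let $A\to\infty$. ∎

## B PROOF OF THE CONSERVATION LAW

**Step 1: Changing variables.** Let $u\mapsto\hat u$ be the linear map sending $U_j(x)$ to $z^j$, and let $Su=(u(z)-u(0))/z$. Then $\widehat{xu}=z\hat u+S\hat u$. Let $K_t$ be the design space after $t$ products. By induction, $\hat K_t$ is $S$-invariant and $\hat K_t=\hat K_{t-1}+\mathbb Rz\hat v_t$.

The identity $U_iU_j=\sum_{m=0}^{\min(i,j)}U_{i+j-2m}$ gives
$$\widehat{uv^T}=\sum_{m\ge0}(S^m\hat u)(S^m\hat v)^T.$$
Hence $\widehat{\mathcal F(K)}\subset\mathcal F(\hat K)$. Subtracting the same identity for the pair $S\hat u,S\hat v$ gives the reverse inclusion. The space $\mathcal F(\hat K)$ contains the constant symmetric matrices. It is $S$-invariant, because $S(uv^T)=(Su)v^T+u(0)(Sv)^T$.

Put $\mathbf F(z)=\sum F_jz^j$. By (4), $a\hat F$ equals $(1-bS+(1-a^2)S^2)\mathbf F$ up to a constant matrix. The inverse of this operator is a power series in $S$. Therefore $F\in\mathcal F(K)$ if and only if $\mathbf F\in\mathcal F(\hat K)$. Also $\|F\|=\|\mathbf F\|_2$.

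**Step 2: Factorization.** This is the Blaschke–Potapov description of a model space. Call $E(z)=I+(z-1)ee^T$ *elementary* if $e$ is a real unit vector. We claim that there is a product $B$ of $t$ elementary factors such that, on the circle:

- $\hat K_t$ consists of the real polynomials $u$ for which $B^*u$ has no positive modes;
- $\mathcal F(\hat K_t)$ consists of the real symmetric polynomials $\mathbf F$ for which $B^*\mathbf F\bar B$ has no positive modes.

For $t=0$, take $B=I$. For the next product, let $e$ be the constant mode of $B^*\hat v_{t+1}$. Then $z(\hat v_{t+1}-Be)\in\hat K_t$, so $\hat K_{t+1}=\hat K_t+\mathbb RzBe$. The dimension increases, so $e\ne0$. Normalize $e$ and let $E$ be its elementary factor.

The function $E^*B^*u$ has no positive modes exactly when the positive part of $B^*u$ is a multiple of $ze$. This proves the first claim for $BE$, and one inclusion in the second.

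For the other inclusion, suppose $E^*B^*\mathbf F\bar B\bar E$ has no positive modes. Then the positive part of $B^*\mathbf F\bar B$ is $X=z(ec^T+ce^T)+\alpha z^2ee^T$ for some $c$ and $\alpha$. Now $BXB^T\in\mathcal F(\hat K_{t+1})$, and $\mathbf F-BXB^T\in\mathcal F(\hat K_t)$ by induction. The claim follows.

**Step 3: The formula.** Take $B$ for $t=N$ and put $\Theta=B^TB$. We may assume that $h$ is a polynomial. By Step 2, the projection of $zhI$ onto $\mathcal F(\hat K)$ is $zB\,P_-(h\Theta^*)B^T$. This is indeed a polynomial, since it differs from $zhI$ by $B(\text{a polynomial})B^T$. Its squared norm is $2J_K(h)$, which proves (5). In coefficients,
$$2J_K(h)=\sum_{m\ge0}\Big\|\sum_{j\ge1}h_j\Theta_{j+m}\Big\|_{\rm F}^2. \tag{10}$$

**Step 4: Parts (a) and (b).** For $h_j=\zeta^{j-1}$, the right side of (10) is the squared norm of $(\Theta(z)-\Theta(\zeta))/(z-\zeta)$. Write $\Theta=E_1\cdots E_{2N}$. This quotient telescopes to
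$$\sum_{t=1}^{2N}E_1(z)\cdots E_{t-1}(z)\,e_te_t^T\,E_{t+1}(\zeta)\cdots E_{2N}(\zeta).$$
Each term has norm one. Since $e_t^TE_t(z)=ze_t^T$, the inner product of term $t$ with a later term is the mean of $z$ times a polynomial, which is zero. This proves the first identity in (a). Averaging over $\zeta$ gives the second.

The matrices $B(\pm1)$ are orthogonal, so $\Theta(\pm1)=I$. The inner product of the quotients at $\zeta=1$ and $\zeta=-1$ is therefore $\int_{\mathbb T}\|\Theta-I\|_{\rm F}^2/(z-\bar z)$, which is purely imaginary. It is also real, because the coefficients are real. So it vanishes, proving (b).

**Step 5: Part (c).** For an analytic matrix function $Z$, put
$$\mathcal T(Z)=\int_{\mathbb T}zh\operatorname{tr}(\Theta^*Z),\qquad\text{so that}\qquad\sqrt{2J_K(h)}=\sup_{\|Z\|_2\le1}|\mathcal T(Z)|. \tag{11}$$
The supremum may be taken over polynomials. Let $dA$ be normalized area on $\mathbb D$. Comparing coefficients gives $\mathcal T(Z)=\int h\operatorname{tr}(\Theta'^*Z)\,dA$.

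We use the link between local and weighted Dirichlet integrals (Richter and Sundberg, 1991). With $h_j=\zeta^{j-1}$, the coefficient of $\zeta^d$ in (10), for $d\ge0$, is
$$\sum_ii\operatorname{tr}(\Theta_i^T\Theta_{i+d})=\int\bar w^d\,\|\Theta'(w)\|_{\rm F}^2\,dA.$$
By (a), $\int u\|\Theta'\|_{\rm F}^2\,dA=2Nu(0)$ for every harmonic polynomial $u$. The subharmonic function $\|Z\|_{\rm F}^2$ lies below the harmonic extension of its boundary values. Cauchy–Schwarz now gives
$$|\mathcal T(Z)|^2\le2N\|Z\|_2^2\int|h|^2dA=2N\|Z\|_2^2\sum_j|h_j|^2/j.\qquad∎$$

## C PROOF OF THEOREM 3

All constants in this appendix are absolute. For matrix functions on the circle, $\|Z\|_1$ is the mean trace norm and $\|Z\|_\infty$ is the supremum of the operator norm. We use two published results.

**Pisier (1992).** The Hardy space $H^2(C_2)$ is the real interpolation space of parameters $(\frac12,2)$ between $H^1(C_1)$ and $H^\infty(C_\infty)$, where $C_p$ is the Schatten class. Consequently, every matrix polynomial $Z$ is a sum $\sum_{l\in\mathbb Z}Z_l$ of bounded analytic functions, convergent in $H^1$, with
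$$\sum_la_l^2\le C\|Z\|_2^2,\qquad a_l=\max\big(2^{-l}\|Z_l\|_1,\ 2^l\|Z_l\|_\infty\big). \tag{12}$$
The constant does not depend on the size of the matrices.

**Poletsky (1991).** Let $\varphi$ be continuous on $\mathbb D$. Let $u(w)$ be the supremum of $\int_{\mathbb T}\varphi\circ\psi$ over maps $\psi$ into $\mathbb D$ that are analytic near the closed disc and satisfy $\psi(0)=w$. Then $u$ is superharmonic or identically $+\infty$.

### C.1 LOWER BOUND

By (2), it suffices to show that (6) implies $J_K(h)\le CN$ for every design. The dilates $h(\rho z)$, $\rho<1$, satisfy (6) up to a factor of four. So we may assume that $h$ is analytic near the closed disc.

We bound $\mathcal T$ by moving the contour in (11) through the level curves of the majorant in (6).

**Step 1: Local approximation.** For $w\in\mathbb D$, put
$$\tau_w(z)=\frac{1-|w|}{1-\bar wz},\qquad d(w)=2J_K(\tau_w^2).$$
Note that $|\tau_w|\le1$ and $d(0)\le2N$. Write $\tau_w^2\Theta^*=X+Y$ with $X=P_-(\tau_w^2\Theta^*)$. Then $Y$ is bounded and analytic, and unitarity gives
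$$X\Theta X=\tau_w^4\Theta^*-2\tau_w^2Y+Y\Theta Y.$$
The left side has $\|X\Theta X\|_1\le\|X\|_2^2=d(w)$.

Fix a bounded analytic $Z$ and put $\chi=\operatorname{tr}(\Theta^*Z)$ on the circle. Multiply the identity by $Z$ and take traces. Since $1/\tau_w$ is a polynomial, we obtain a bounded analytic function $\eta_w$ with
$$\|\tau_w^4(\chi-\eta_w)\|_1\le d(w)\|Z\|_\infty. \tag{13}$$

**Step 2: A budget for the errors.** We claim that, for all $|\zeta|=1$,
$$\int_{\mathbb D}\frac{d(w)\,dA(w)}{(1-|w|)\,|\zeta-w|^3}\le CN. \tag{14}$$
Write $\tau_w^2=b_w/(1-\bar\zeta z)$, with $b_w=(1-\bar\zeta z)\tau_w^2$. Let $X_\zeta=P_-(\Theta^*/(1-\bar\zeta z))$, computed from a long Taylor truncation. Then
$$d(w)=\|P_-(b_wX_\zeta)\|_2^2\le\|b_wX_\zeta\|_2^2,$$
and $\|X_\zeta\|_2^2=2N$ by Theorem 2(a). It is therefore enough to check, for $|z|=1$, that
$$\int_{\mathbb D}\frac{(1-|w|)^3\,dA(w)}{|z-w|^4\,|\zeta-w|^3}\le\frac C{|\zeta-z|^2}.$$
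Where $|z-w|\le|\zeta-z|/2$, the integrand is at most $8|z-w|^{-1}|\zeta-z|^{-3}$. Elsewhere it is at most $|z-w|^{-4}$. Integrating these bounds proves (14).

**Step 3: Level curves.** Replace $\sigma$ by its average with the uniform measure, and define
$$\Phi(re^{i\theta})=\int(1-r+|\theta-t|)^{-2}\,d\sigma(t),$$
where $|\theta-t|$ is distance on the circle. Then $|h|^2\le C\Phi$. The function $\Phi$ increases in $r$, is at most four at $r=\frac12$, and tends to infinity as $r\to1$.

For $\lambda\ge4$, the set $\{\Phi=\lambda^2\}$ is therefore a closed curve $r=1-\rho(\theta)$ with $0<\rho<\frac12$. The triangle inequality shows that $\rho$ is 1-Lipschitz. Let $\nu(\lambda)$ be the integral of $d(w)\,d\theta/\rho$ over this curve.

Since $\partial_r\Phi\le C\int|\zeta-w|^{-3}d\sigma(\zeta)$, changing variables from $\lambda$ to $r$ and using (14) gives $\int_4^\infty\lambda\nu(\lambda)\,d\lambda\le CN$. We can thus choose levels $\lambda_m\in[2^m,2^{m+1})$, for $m\ge2$, such that $\nu_m=\nu(\lambda_m)$ satisfies
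$$\sum_m4^m\nu_m\le CN. \tag{15}$$
Call the corresponding curves $\Gamma_m$. On and inside $\Gamma_m$ we have $|h|\le C2^m$.

Cut $\Gamma_m$ into arcs $\gamma_i$ with $\int_{\gamma_i}d\theta/\rho\in[\frac14,\frac12]$. Let $w_i$ minimize $d$ on $\gamma_i$, so that $\sum_id(w_i)\le4\nu_m$. Write $\tau_i=\tau_{w_i}$, $\eta_i=\eta_{w_i}$ and $\delta_i=1-|w_i|$.

The arc $\gamma_i$ has length and angular width comparable to $\delta_i$. On the *box* lying radially between $\gamma_i$ and the circle, $|\tau_i|\ge c$. For adjacent arcs, the moduli of the two kernels are comparable on the circle.

**Step 4: An embedding inequality.** For any subfamily of the arcs of one curve, any $v\in L^1$ and any $u_i\in H^1$,
$$\sum_i\int_{\gamma_i}|u_i|\,|dw|\le C\|v\|_1+C\sum_i\|\tau_i^4(v-u_i)\|_1. \tag{16}$$

To prove this we use the exponential weights of Jones (1983). Order the arcs by increasing $\delta_i$ and put $\Omega_i=\exp(-\sum_{j\le i}\tau_j)$. On the circle, $\operatorname{Re}\tau_j\ge|\tau_j|^2$. Hence $|\Omega_i|\le1$ and $\sum_i|\Omega_i||\tau_i|^2\le1$.

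For $w\in\gamma_i$ and $j\le i$, let $t_j$ be the angle between $w$ and $w_j$. Then
$$\operatorname{Re}\tau_j(w)\le C\delta_j\Big(1+\frac{\delta_i}{(\delta_i+t_j)^2}\Big).$$
These terms have bounded sum, because the arcs occupy disjoint angular intervals of lengths comparable to $\delta_j\le\delta_i$. So $|\Omega_i\tau_i^4|\ge c$ on $\gamma_i$.

The pointwise bound $|u(w)|\le\|u\|_1/(1-|w|)$ now gives $\int_{\gamma_i}|u_i||dw|\le C\|\Omega_i\tau_i^4u_i\|_1$. Write $u_i=v-(v-u_i)$ and sum over $i$ to get (16).

**Step 5: Moving the contour.** Put
$$\mathcal T_m=\frac1{2\pi\mathrm i}\sum_{\gamma_i\subset\Gamma_m}\int_{\gamma_i}\eta_ih\,dw.$$
By (13) and (16) with $v=\chi$,
$$|\mathcal T_m|\le C2^m\big(\|Z\|_1+\nu_m\|Z\|_\infty\big).$$

To compare $\mathcal T_m$ with $\mathcal T_{m+1}$, apply Cauchy's theorem to $\eta_ih$ on the part of its box that lies inside $\Gamma_{m+1}$. There $|h|\le C2^m$. Two kinds of terms remain.

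- *Radial sides.* Adjacent boxes $i,i'$ leave the difference $\eta_i-\eta_{i'}$ on their common side. The Fejér–Riesz inequality bounds the integral of $|u|$ along a radius by $C\|u\|_1$, for $u\in H^1$. Applied to $\tau_i^4(\eta_i-\eta_{i'})$, it bounds the integral of this difference by $C(d(w_i)+d(w_{i'}))\|Z\|_\infty$.
- *The curve $\Gamma_{m+1}$.* Let $\eta'_j$ be the approximants on its arcs. For each $i$, apply (16) to the arcs that meet box $i$, with $v=\tau_i^4(\chi-\eta_i)$ and $u_j=\tau_i^4(\eta'_j-\eta_i)$. The differences $\eta'_j-\eta_i$ then have total integral at most $C(d(w_i)+\sum_jd(w'_j))\|Z\|_\infty$ within box $i$. Each arc of $\Gamma_{m+1}$ meets at most four boxes, because $\rho$ decreases with $m$.

Summing over $i$,
$$|\mathcal T_{m+1}-\mathcal T_m|\le C2^m(\nu_m+\nu_{m+1})\|Z\|_\infty.$$
Applying Cauchy's theorem to the whole boxes, and using (13) directly on the circle, gives $|\mathcal T(Z)-\mathcal T_m|\le C\|h\|_\infty\nu_m\|Z\|_\infty$. This tends to zero by (15). Therefore, with $t_m=\sum_{m'\ge m}2^{m'}\nu_{m'}$,
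$$|\mathcal T(Z)|\le C\big(2^m\|Z\|_1+t_m\|Z\|_\infty\big)\qquad(m\ge2). \tag{17}$$

We can also subtract the approximant at $w=0$ from $\chi$ and from every $\eta_w$. This leaves $\mathcal T(Z)$ and (13) unchanged, and replaces $\|Z\|_1$ by $2N\|Z\|_\infty$ in the argument. Taking $m=2$ gives $|\mathcal T(Z)|\le CN\|Z\|_\infty$. So (17) holds for all integers $m$ if we set $t_m=N$ for $m<2$. By (15), $\sum_{m\in\mathbb Z}2^mt_m\le CN$.

**Step 6: Interpolation.** Decompose a polynomial $Z$ as in (12). Let $m(l)$ be the least integer $m$ with $2^m4^l\ge t_m$. Then (17) gives $|\mathcal T(Z_l)|\le Ca_l2^{m(l)+l}$.

If $m(l)=m$, then $4^l<2^{1-m}t_{m-1}$. Summing the geometric series for each $m$,
$$\sum_l4^{m(l)+l}\le C\sum_m2^mt_{m-1}\le CN.$$
By Cauchy–Schwarz, $|\mathcal T(Z)|\le C\sqrt N\|Z\|_2$. By (11), $J_K(h)\le CN$. ∎

### C.2 PROOF BEHIND ALGORITHM 1

The polynomials $v_t$ of Algorithm 1 are the columns of
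$$D(I-xT+T^2)^{-1}=\sum_jU_j(x)DT^j.$$
They are independent, because $\|T\|<1$ makes $D$ invertible. By Step 1 of Appendix B, $\mathcal F(\hat K)$ contains the symmetric part of $zD(I-zT)^{-1}R$ for every constant matrix $R$.

Since $\sum_j(T^j)^TD^2T^j=I$, this function has norm at most $\|R\|_{\rm F}$. Its pairing with $zhI$ is $\operatorname{tr}(Dh(T)R)$. Choosing $R=(Dh(T))^T$ gives
$$2J_K(h)\ge\|Dh(T)\|_{\rm F}^2=\|h(T)\|_{\rm F}^2-\|Th(T)\|_{\rm F}^2. \tag{18}$$

For $\psi(z)=rz$, the matrices $D,DT,\dots,DT^{L-1}$ are linearly independent. So these designs can estimate every polynomial. By Lemma 1, there is an $h$ with $h_1=\dots=h_s=0$ and $(\sum f_jh_j)^2=V^{\rm AR}(f)$, such that $J_K(h)\le N$ for all autoregressive designs.

The matrix $h(T)$ is the real form of the triangular Toeplitz matrix of $h\circ\psi$. Hence
$$\frac1N\|h(T)\|_{\rm F}^2=\sum_{i<L}\Big(1-\frac iL\Big)\,\big|[z^i]\,h\circ\psi\big|^2 .$$
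Take $\psi(z)=rz$ and let $L\to\infty$ in (18). This gives $(1-r^2)\sum_jr^{2j-2}h_j^2\le2$ for all $r<1$, so $h$ is analytic on $\mathbb D$. For general $\psi$, the same limit gives
$$\int_{\mathbb T}\varphi\circ\psi\le2,\qquad\text{where }\varphi(w)=(1-|w|^2)|h(w)|^2 .$$
By Poletsky's theorem, $\varphi$ has a superharmonic majorant $u$ with $u(0)\le2$.

We convert this to a harmonic majorant, as in Borichev et al. (2006). Let $\mathcal G(w,\xi)=\log\big|\frac{1-\bar\xi w}{w-\xi}\big|$, and let $P[\cdot]$ denote the Poisson integral. The Riesz decomposition is
$$u=P[\sigma_0]+\int\mathcal G(\cdot,\xi)\,d\beta(\xi),\qquad \sigma_0(\mathbb T)+\int\log\frac1{|\xi|}\,d\beta(\xi)\le2.$$

Since $|h|^2$ is subharmonic, $\varphi(w)$ is at most $C$ times the average of $u$ over the disc of radius $(1-|w|)/2$ about $w$. The average of $\mathcal G(\cdot,\xi)$ over that disc is at most $\min(C,\mathcal G(w,\xi))$, and
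$$\min\big(C,\mathcal G(w,\xi)\big)\le C\,\frac{(1-|w|^2)(1-|\xi|^2)}{|1-\bar\xi w|^2}\le C(1-|\xi|)\,\frac{1-|w|^2}{\big|\xi/|\xi|-w\big|^2}.$$

Project the measure $(1-|\xi|)\,d\beta$ radially onto the circle and add $\sigma_0$. The result is a measure $\sigma$ of mass at most two with $\varphi\le CP[\sigma]$. So a fixed multiple of $h$ is admissible, and $V^{\rm AR}(f)\le C\|f\|_*^2$. ∎

## D PROOFS OF COROLLARIES 2 AND 3

Let $s=0$. Combining (2) with Theorem 2(b) and (c) gives
$$V(f)\ge\Big(\sum_{j\ge1}f_j\Big)^2+\Big(\sum_{j\ge1}(-1)^jf_j\Big)^2,\qquad V(f)\ge\sum_{j\ge1}jf_j^2. \tag{19}$$
If the $\phi_i$ are nonincreasing, taking $k_i=\phi_i$ in (3) gives
$$V^{\rm Kry}(f)\le2\Big(\sum_i\phi_i\Big)^2. \tag{20}$$
These bounds pass to analytic $f$, whose coefficients decay geometrically.

*Proof of Corollary 2.* For (a), use the second bound in (19), and (3) with $k_1=\dots=k_q=1$. In (b), the first bound in (19) equals (20). For (c), use the same two bounds and
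$$\sqrt2\sum_i\phi_i\le2\sum_i|f_{2i-1}|\le|f_1|+\sum_{j\ge1}|f_j|.$$

For (d), put $r=\sqrt\gamma$. The eigenvalue is $\lambda=1+r^2-rx$, and $\kappa=(1+r)^2/(1-r)^2$. By (4), $U_j=\sum_{i\le j}r^{j-i}p_i$. The expansion $1/\lambda=\sum_jr^jU_j$ gives $f_j=r^j/(1-r^2)$, and (b) applies.

The expansion $\log\lambda=-\sum_{j\ge1}r^j(U_j-U_{j-2})/j$ gives, for $j\ge1$,
$$f_j=-r^j\int_0^1t^{j-1}\frac{1-r^2t^2}{1-r^2t}\,dt .$$
These coefficients are negative and decrease in modulus, with $|f_1|\le2$. Their moduli sum to
$$\frac{1+r}{r^2}\log\frac1{1-r^2}-1=\log\kappa+O(1),$$
and (c) applies. ∎

*Proof of Corollary 3.* For the first claim, take $k_i=1/i$ for $i\le\lceil q/2\rceil$ in (3), and use the second bound in (19).

For the second claim, fix $L\ge2$. For $1\le l\le L$, put $q_l=4^lL$ and $r_l=1-1/q_l$. Define $f$ by
$$f_{q_l+1+i}=(Lq_l)^{-1/2}\,r_l^{\,q_l+i}\Big(1-\frac{|i|}L\Big)\cos\frac{2\pi il}L\qquad(|i|<L),$$
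with all other coefficients zero. The logarithm of its degree is of order $L$.

The sequence $(1-|i|/L)_+^2$ is positive definite, so its sum against $\cos^2(2\pi il/L)$ is at least half its total. The squares of the coefficients in block $l$ therefore sum to at least $c/q_l$. For any nonincreasing $(k_i)$,
$$\sum_ik_i\ge c\sum_lq_l\,k_{q_l/4},\qquad \sum_i\frac{\phi_i^2}{k_i}\ge c\sum_l\frac1{q_l\,k_{q_l/4}}.$$
By (3) and Cauchy–Schwarz, $V^{\rm Kry}(f)\ge cL^2$.

Let $\beta_l$ be $1/L$ times the Fejér kernel of order $L$, centered at angle $2\pi l/L$. Then $\beta_l\ge0$, $\int_{\mathbb T}\beta_l=1/L$ and $\sum_l\beta_l=1$. For admissible $h$,
$$\sum_jf_jh_j=\sum_l\sqrt{L/q_l}\ \operatorname{Re}\int_{\mathbb T}\beta_l(z)\,z^{-q_l}h(r_lz).$$
By (6), $|h(r_lz)|^2\le q_lP[\sigma](r_lz)$. Applying Cauchy–Schwarz to each integral and then to the sum gives
$$\Big(\sum_jf_jh_j\Big)^2\le L\int\sum_lP[\beta_l](r_l\zeta)\,d\sigma(\zeta)\le2L.$$
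The last step uses $|P[\beta_l](r_l\zeta)-\beta_l(\zeta)|\le L/q_l=4^{-l}$. Theorem 3 now gives $V(f)\le CL$, so $V^{\rm Kry}(f)\ge cL\,V(f)$. ∎
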